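\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\begin{document}

\begin{center}
{\Large How many mean value equations does\\ stochastic game dynamics need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
Running head: Limits of mean value equations

\begin{abstract}
The stochastic version of the game dynamical equations is usually studied
through closed equations for mean values and covariances. We ask how many mean
values of the initial distribution are needed to predict the expected strategy
distribution for all times with a fixed small error. The model has constant
payoffs, proportional imitation, irreducible spontaneous strategy changes, $N$
individuals per subpopulation, and $d$ independent proportions.

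The moments up to order $O(\sqrt N)$, which are $O(N^{d/2})$ numbers, always
contain enough information. The order $\sqrt N$ is already necessary in the
two-strategy model of behavioral conventions above its critical point.

For arbitrarily large $d$ we construct a game, independent of $N$, in which
$N^{cd}$ mean values are necessary for all large $N$, with an absolute constant
$c>0$. This holds for every choice of observables and every closure, even if
predictions are required only for the initial distributions on a certain set of
vanishing diameter. The same game has $N^{cd}$ distinct conventions, each of
which very probably persists for a time $\exp(N^{1/3})$. In both counts the
exponent is optimal up to a constant factor.
\end{abstract}
Keywords: evolutionary game theory, master equation, mean value equations,
moment closure, lower bounds, behavioral conventions, phase locking

\section{Introduction}

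This paper concerns the limits of describing a finite population of imitating
individuals by equations for a few mean values. {\sc Helbing} (1996) obtained
the {\em game dynamical equations} ({\sc Taylor} and {\sc Jonker}, 1978) as
approximate mean value equations of a master equation. He also derived
{\em corrected} equations which include the covariances. In his computations for
the formation of a convention these last longer than the uncorrected ones, but
they too fail in the end. It is natural to continue in one of two ways:
\begin{itemize}
\item One may include moments of higher order.
\item One may replace the moments by mean values of better adapted
{\em observables}, and close their equations in a more ingenious manner.
\end{itemize}
We will show how far either method can lead when the expected strategy
distribution is wanted for all times.

On bounded time intervals the game dynamical equations become exact for large
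populations ({\sc Kurtz}, 1970; {\sc Bena\"im} and {\sc Weibull}, 2003). Under
smoothness assumptions, correction terms have been justified on such intervals,
and in the stationary regime if an exponentially stable equilibrium attracts all
solutions ({\sc Gast} and {\sc Van Houdt}, 2017; {\sc Gast} et al., 2019).
Particular closures are known to break down in bistable and oscillating systems
({\sc Schnoerr} et al., 2014; cf.\ the review by {\sc Kuehn}, 2016). Such
findings leave open whether another small system would succeed. To our
knowledge, no bound growing like a power of $N$ was known that covers all
observables and all closures.

Our lower bound comes from a game with a large {\em memory}. Several related
constructions exist. {\sc Andrade} et al.\ (2021), using an embedding of
{\sc Brenig} and {\sc Goriely} (1989), showed that deterministic game dynamics
without mutation approximates general flows on bounded time intervals. Smooth
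systems with infinitely many attractors go back to {\sc Newhouse} (1974).
{\sc Braverman} et al.\ (2015) showed that noise of size $\eta$ limits the memory
of a dynamical system to $O(\log(1/\eta))$ bits. Their corresponding lower bound
on computational space uses maps whose derivatives may grow as $\eta\to0$. We
need more: {\em one} set of payoffs must work for all large $N$, every
individual changes strategy spontaneously at a rate bounded away from zero, and
the stored information must show up in the mean values.

The results are stated in Section \ref{model}. Section \ref{moments} treats
moments of high order. In Section \ref{game} we build a game which operates as a
{\em frequency synthesizer}. The principle, phase-locked loops which divide,
multiply and add frequencies, is taken from electrical engineering
({\sc Adler}, 1946; {\sc Gardner}, 2005). Section \ref{lower} shows that the
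expected strategy distribution of this game contains a large Fourier matrix,
which gives the lower bound.

\section{The stochastic behavioral model}\label{model}

\subsection{Transition rates}

There are $A$ subpopulations, each with $N$ individuals and $S\ge2$ strategies.
Let $x_i^a$ be the proportion of subpopulation $a$ using strategy $i$. The
{\em configurations} $x=(x_i^a)$ form a finite subset $\Omega_N$ of a product
$\Delta$ of simplices, of dimension $d=A(S-1)$.

A {\em game} consists of real payoffs $A_{ab}(i,j)$ and spontaneous rates
$w_a(j|i)\ge0$, with $w_a(i|i)=0$. These depend neither on time nor on $N$. We
always assume {\em irreducibility}: within a subpopulation, spontaneous changes
can lead from every strategy to every other one in finitely many steps. The
expected success is $E_a(i,x)=\sum_{b,j}A_{ab}(i,j)x_j^b$. One individual of
subpopulation $a$ moves from $i$ to $j$ at the total rate
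\begin{equation}\label{rate}
Nx_i^a\Big[w_a(j|i)+x_j^a\max\big(E_a(j,x)-E_a(i,x),0\big)\Big].
\end{equation}
This is the model of {\sc Helbing} (1996, Section 3), with the contact rates
absorbed into the payoffs. The drift of the resulting Markov chain $X_t$ is the
right-hand side of the game dynamical equations
\begin{equation}\label{gde}
\dot x_i^a=F_i^a(x):=\sum_j\big[w_a(i|j)x_j^a-w_a(j|i)x_i^a\big]
+x_i^a\Big[E_a(i,x)-\sum_jx_j^aE_a(j,x)\Big].
\end{equation}
We write $u_t(x):=\Ex_xX_t$ and use the maximum norm $|\cdot|$ for vectors.
Positive constants $c,C$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on the
game, but are uniform in time and in the initial configuration.

\subsection{Sufficient observables}

Functions $f_1,\dots,f_K:\Omega_N\to\mathbb R$ will be called
{\em $\varepsilon$-sufficient on $B\subset\Omega_N$ up to time $T$} if there are
maps $\Psi_t$ such that
\begin{equation}\label{suff}
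\big|\Psi_t\big(\langle f_1\rangle_0,\dots,\langle f_K\rangle_0\big)
-\langle x\rangle_t\big|\le\varepsilon\qquad(0\le t\le T)
\end{equation}
for every initial distribution on $B$. Here $\langle\cdot\rangle_t$ is the mean
value at time $t$. If $B$ and $T$ are not mentioned, we mean $\Omega_N$ and all
times. The $f_l$ and $\Psi_t$ may depend on $N$ and need not be continuous or
computable.

Any closed system of equations for $\langle f_1\rangle_t,\dots,\langle
f_K\rangle_t$ makes a prediction of the form $\Psi_t$, even if it is nonlinear or
has memory terms. For the corrected mean value and covariance equations the
$f_l$ are the monomials of degree at most two.

\begin{theorem}\label{T1}
(a) For every game there is a constant $C$ such that, for all $N$ and
$0<\varepsilon\le1$, the monomials of degree at most $C\sqrt N/\varepsilon$ in
the $d$ independent proportions are $\varepsilon$-sufficient. Their number is
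$O(\varepsilon^{-d}N^{d/2})$.

(b) Let $A=1$, $S=2$, $A_{11}(i,j)=\delta_{ij}$ and $w(1|2)=w(2|1)=W>0$, with
$\kappa:=1-4W>0$. For large $N$, the monomials of degree at most $c\sqrt N$ are
not $(\sqrt\kappa/32)$-sufficient.
\end{theorem}

Part (b) is {\sc Helbing}'s model of a convention, in a suitable unit of time.
Our main result allows arbitrary observables.

\begin{theorem}\label{T2}
There are absolute constants $S$ and $\varepsilon_0>0$ with the following
property. For every $k\ge1$ there is a game with $4k+1$ subpopulations and $S$
strategies which has, for all sufficiently large $N$, a set
$B\subset\Omega_N$ of diameter at most $N^{-1/500}$ such that:

(a) Every family of observables which is $\varepsilon_0$-sufficient on $B$ up to
time $N^{k/40}$ has at least $N^{k/200}$ members.

(b) $B$ has at least $N^{k/200}$ elements, and there are pairwise disjoint sets
$\Omega(x)\subset\Omega_N$, $x\in B$, such that the chain started at $x$ stays
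in $\Omega(x)$ until time $\exp(N^{1/3})$ with probability at least
$1-\exp(-N^{1/3})$.
\end{theorem}

Since $k/200\ge d/(1000S)$, Theorem \ref{T1} shows that the exponent in (a) is
optimal up to an absolute factor. We call the sets in (b) {\em conventions}; they
are patterns of collective oscillation. All proportions are bounded away from
zero on $B$. Hence the relative central moments of the admitted initial
distributions tend to zero, and {\sc Helbing}'s validity criterion holds
initially.

We will use the following standard duality (cf.\ {\sc Pinkus}, 1985).

\begin{lemma}\label{dual}
Condition (\ref{suff}) can be met if and only if every component of every $u_t$,
$t\le T$, is uniformly within $\varepsilon$ on $B$ of a linear combination of
$1,f_1,\dots,f_K$.
\end{lemma}

\begin{proof}
Such combinations give affine maps $\Psi_t$. Conversely, let a component $u$ have
distance $\eta>0$ from the span. By the Hahn--Banach theorem
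$\eta=\sum_{x\in B}\lambda(x)u(x)$, where $\sum|\lambda(x)|=1$ and $\lambda$
annihilates the span. Thus $\lambda=(P-P')/2$ for two distributions with equal
mean values of all $f_l$. They receive the same prediction, so
$2\eta\le2\varepsilon$.
\end{proof}

In particular, Theorem \ref{T2}(a) applies to a system of $K$ {\em linear}
equations with a linear output even if it only has to work for exactly known
initial configurations in $B$.

\subsection{Fluctuations as small perturbations}

A {\em $\rho$-solution} of an equation $\dot y=G(y)$ is a Lipschitz path with
$|\dot y-G(y)|\le\rho$ almost everywhere. For (\ref{gde}) we also require it to
lie in the affine hull of $\Delta$, within distance $1$ of $\Delta$.

\begin{lemma}\label{noise}
Let $0<\rho\le1$. With probability at least $1-C(T+1)e^{-cN\rho^2}$ there is a
$\rho$-solution $\xi$ of (\ref{gde}) with $\xi(0)=X_0$ and $|X_t-\xi(t)|\le\rho$
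on $[0,T]$.
\end{lemma}

\begin{proof}
The martingale $Z_t=X_t-X_0-\int_0^tF(X_s)ds$ has jumps of size $1/N$ at a total
rate $O(N)$. For $\eta\le1$ the exponential martingale inequality (cf.\
{\sc Darling} and {\sc Norris}, 2008) gives
$\Pb(\sup_{s\le1}|Z_{l+s}-Z_l|>\eta)\le Ce^{-cN\eta^2}$. Suppose that this event
occurs for no integer $l\le T$. Integration by parts on each unit interval then
shows that $\tilde Z_t:=\int_0^te^{s-t}dZ_s$ is $O(\eta)$ on $[0,T]$. The path
$\xi=X-\tilde Z$ is continuous, and
$\dot\xi=F(X)+\tilde Z=F(\xi)+O(\eta)$. Take $\eta=c\rho$.
\end{proof}

\section{Moments of high order}\label{moments}

\subsection{Coupling of neighboring configurations}

Let $d_t(x,x')$ be the total variation distance between the distributions of
$X_t$ for the initial configurations $x$ and $x'$. We estimate it by a lattice
variant of the reflection coupling of {\sc Lindvall} and {\sc Rogers} (1986).
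Only the Lipschitz continuity of the rates is needed, so the maximum in
(\ref{rate}) does no harm.

\begin{lemma}\label{couple}
(a) Both $d_2(x,x')$ and $\sup_t|u_t(x)-u_t(x')|$ are at most
$C\sqrt N|x-x'|$.

(b) Fix $c_0>0$. If all proportions of $x,x'$ are at least $c_0$ and
$|x-x'|\le R/\sqrt N$ with $1\le R\le\log N$, then
$d_1(x,x')\le1-e^{-CR^2}$ for large $N$, where $C$ also depends on $c_0$.
\end{lemma}

\begin{proof}
In each subpopulation choose a spanning tree of moves with positive spontaneous
rates. These moves form a basis of the lattice of differences $N(x-x')$. For two
copies $X,X'$ of the chain let $s_t$ be the $\ell^1$-norm of $N(X_t-X'_t)$ in this
basis. It is comparable to $N|X_t-X'_t|$, and one move changes it by at most $S$.

In the {\em basic coupling} the copies make each move together at the smaller of
their two rates. Unmatched moves have total rate at most $Cs$, so
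$\Ex s_t\le e^{Ct}s_0$.

Now let all initial proportions be at least $c_0$. Since $F_i^a\ge-Cx_i^a$ on
$\Delta$, Lemma \ref{noise} and Gronwall's inequality show that they stay above
some $c_1>0$ on $[0,1]$, except with probability $Ce^{-cN}$. As long as they do,
every tree move has rate at least $bN$ in both copies, for some $b>0$. If $s>0$,
choose a tree move whose coordinate in $N(X-X')$ is not zero. Lower its joint
rate by $bN$, and let each copy make it alone at the additional rate $bN$. Then
\begin{itemize}
\item $s$ jumps by $+1$ and by $-1$, each at rate $bN$;
\item its other jumps have size at most $S$ and total rate at most $Cs$;
\item the value $0$ is absorbing.
\end{itemize}
If a proportion falls below $c_1$, continue $s$ artificially with the first kind
of jumps only. Thus $d_1(x,x')\le\Pb(s_1>0)+Ce^{-cN}$.

For a small $\eta>0$, the drift of $s^2$ on $(0,\eta\sqrt N)$ is at least
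$2bN-Cs^2\ge bN$. Let $s_0$ lie in this interval, and let $\tau$ be the minimum of
$1$ and the exit time. Then $\Ex s_\tau\le Cs_0$ and
$bN\,\Ex\tau\le\Ex s_\tau^2\le C\sqrt Ns_0$. Therefore
\begin{equation}\label{fail}
\Pb(s_1>0)\le\Ex\tau+\Pb(s_\tau\ge\eta\sqrt N)\le Cs_0/\sqrt N .
\end{equation}
For other values of $s_0$ the final bound is trivial.

By irreducibility, all proportions of any solution of (\ref{gde}) in $\Delta$ are
bounded below at time $1$. The same holds for the chain, except with probability
$Ce^{-cN}$. Using the basic coupling on $[0,1]$ and (\ref{fail}) on $[1,2]$ gives
the bound on $d_2$; the exceptional probability is absorbed since
$|x-x'|\ge1/N$ for $x\ne x'$. This bounds the difference of the $u_t$ for
$t\ge2$. For $t\le2$ the basic coupling suffices, and (a) follows.

In (b), enlarge $R$ by a constant factor so that $s_0\le R\sqrt N$. Put
$\lambda=K_0R/\sqrt N$ with a large constant $K_0$. On $(0,2R\sqrt N)$ the drift
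of $e^{-\lambda s}$ is at least
$(bN\lambda^2-C\lambda s)e^{-\lambda s}\ge2K_0R^2e^{-\lambda s}$. Hence
$\exp(-\lambda s_t-2K_0R^2t)$ is a submartingale until the exit from this
interval. Stopping at the exit or at time $1$ gives
$e^{-K_0R^2}\le\Pb(s_1=0)+e^{-2K_0R^2}$, which implies (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
By Lemma \ref{couple}(a), each component of $u_t$ extends to a function on
$[0,1]^d$ with Lipschitz constant $C\sqrt N$. By {\sc Jackson}'s theorem, a
function on this cube with Lipschitz constant $\Lambda$ is within $C_d\Lambda/D$
of a polynomial of degree at most $D$ (cf.\ {\sc Lorentz}, 1966). Now apply Lemma
\ref{dual}.
\end{proof}

Lemma \ref{couple}(a) also shows that configurations as in Theorem \ref{T2}(b)
have mutual distances at least $c/\sqrt N$. No game therefore has more than
$O(N^{d/2})$ such conventions.

\subsection{Competition between two equivalent strategies}

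\begin{proof}[Proof of Theorem \ref{T1}(b)]
The difference $y=x_1-x_2$ has drift $y(\kappa-y^2)/2$. Put
$y_*=\sqrt\kappa/2$, $\lambda=3\kappa/8$ and $t_*=\lambda^{-1}\log N$. Start at a
grid point $y_0\in[R/\sqrt N,2R/\sqrt N]$. Until $y$ leaves $(0,y_*)$ its drift is
at least $\lambda y$, so
\[
e^{-\lambda t}y_t\ge y_0+\int_0^te^{-\lambda s}dZ_s ,
\]
where $Z$ is the martingale part of $y$. The integral has variance $O(1/N)$ for
all $t$. Fix $R$ so large that, by Doob's inequality, it stays above $-y_0/2$ with
probability at least $1-y_*/16$. In this event $y$ reaches $y_*$ before $t_*$.
The drift is positive near $3y_*/4$. Thus Lemma \ref{noise}, with a small constant
$\rho$, shows that $y$ then stays above $y_*/2$ until $t_*$ with probability
$1-o(1)$. Consequently $\Ex_{y_0}y_{t_*}\ge y_*/4$, and by symmetry
$\Ex_{-y_0}y_{t_*}\le-y_*/4$.

Suppose that the monomials of degree at most $D\le\sqrt{N/2}$ are
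$(y_*/16)$-sufficient. Lemma \ref{dual} gives a polynomial $P$ of degree at most
$D$ with $|P|\le2$ on the grid and $P(y_0)-P(-y_0)\ge y_*/4$. On $[-1,1]$,
{\sc Markov}'s inequality $\|P'\|\le D^2\|P\|$ gives $\|P\|\le2+D^2\|P\|/N$, so
$\|P\|\le4$. {\sc Bernstein}'s inequality $|P'(y)|\le D\|P\|/\sqrt{1-y^2}$ now
yields $y_*/4\le20DR/\sqrt N$.
\end{proof}

\section{A game with many persistent conventions}\label{game}

\subsection{Specification of the payoffs and spontaneous rates}

We first realize equations for angles by game dynamical equations. The
realization has to be exact, because any fixed error would eventually exceed the
scales on which information is stored.

Consider a system $\dot\vartheta_a=G_a(\vartheta)$, $a=1,\dots,A$, where $G_a$ is
a real trigonometric polynomial in $\vartheta_a$ and at most five other angles.

\begin{lemma}\label{embed}
There are a game with $A$ subpopulations, a smooth map $\Gamma$ from the torus
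into the interior of $\Delta$, and complex-valued linear functions $z_a$ of $x^a$
with $z_a(\Gamma(\vartheta))=e^{\ii\vartheta_a}$, such that the following holds
for small $\rho,\rho_0$. For every $\rho$-solution $\xi$ of (\ref{gde}) with
$|\xi(0)-\Gamma(\vartheta^0)|\le\rho_0$ there is a Lipschitz path $\vartheta$ with
$\vartheta(0)=\vartheta^0$ and
\begin{equation}\label{track}
|\xi(t)-\Gamma(\vartheta(t))|+|\dot\vartheta(t)-G(\vartheta(t))|
\le C(\rho+\rho_0e^{-ct})
\end{equation}
almost everywhere. The number $S$ and a bound on the coefficients of the $z_a$
depend only on which polynomials $G_a$ occur, up to renaming of the variables. If
$G_a$ involves no other angle, subpopulation $a$ is a game on its own, and the
assertion also holds for it separately.
\end{lemma}

\begin{proof}
{\em Polynomials.} Represent $\vartheta_a$ by
$y_a=y_{a,1}+\ii y_{a,2}=e^{\ii\vartheta_a}$, and write $G_a$ as a real
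polynomial in the $y_{b,l}$. For $y_{b,l}\in[-2,2]$ and $l=1,2$ define
\begin{gather*}
V_a=V_{a,1}+\ii V_{a,2}=\big(\ii G_a+1-|y_a|^2\big)y_a,\qquad
h_a=(4-y_{a,1}^2)(4-y_{a,2}^2),\\
Q_a=h_a+(1-|y_a|^2)^2,\qquad P_{a,l}=4(4-y_{a,3-l}^2)(V_{a,l}+2y_{a,l}).
\end{gather*}
$Q_a$ is strictly positive on the closed square and equals $h_a$ on the unit
circle.

{\em Strategies.} Fix $a$. List twelve real coordinates
$y_{(1)},\dots,y_{(12)}$, beginning with $y_{a,1},y_{a,2}$, including all those in
$G_a$, and filling up with repetitions of $y_{a,1}$. The strategies are the
multi-indices $i\in\{0,\dots,D\}^{12}$. With $p_s=(2+y_{(s)})/4$ put
\[
b_i(y)=\prod_{s=1}^{12}\binom{D}{i_s}p_s^{i_s}(1-p_s)^{D-i_s}.
\]
For large $D$, the polynomials $Q_a$, $P_{a,l}$ and $h_ay_a$ can be expanded in
the $b_i$, treating the twelve entries as separate variables. In one variable,
the $l$-th coefficient of $p^r$ is $\binom lr/\binom Dr=(l/D)^r+O(1/D)$. Hence
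$Q_a=\sum_ic_ib_i$ with all $c_i>0$, if $D$ is large. We use the same $D$ for all
$a$ and set
\[
\Gamma_i^a(y)=c_ib_i(y)/Q_a(y).
\]
If $P=\sum_id_ib_i$, the linear function $\sum_i(d_i/c_i)x_i^a$ takes the value
$P/Q_a$ at $\Gamma(y)$. Let $U_{a,l}$ and $z_a$ be the linear functions belonging
to $P_{a,l}$ and $h_ay_a$.

{\em Rates and payoffs.} Let $w^0$ raise $i_s$ by one at rate $D-i_s$ and lower
it by one at rate $i_s$. Define
\[
w_a(j|i)=\frac{c_j}{c_i}\,w^0(j|i),\qquad
E_a(i,x)=\sum_si_sU_{(s)}(x)+\sum_jw_a(j|i),
\]
where $U_{(s)}=U_{b,l}$ if $y_{(s)}=y_{b,l}$. These rates are irreducible. The
successes are linear in $x$, since a constant is a multiple of $\sum_jx_j^a$. For
subpopulation $a$, equation (\ref{gde}) becomes
\begin{equation}\label{driven}
\dot x_i=\sum_jw_a(i|j)x_j+\Big(\sum_si_sU_{(s)}-\mu\Big)x_i ,
\end{equation}
where $\mu=\sum_ix_iE_a(i)$ is the mean success.

{\em An invariant family.} For the moment regard the $U_{b,l}$ as arbitrary
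bounded functions of time, and let
\begin{equation}\label{scalar}
\dot y_{b,l}=\tfrac14(4-y_{b,l}^2)U_{b,l}-2y_{b,l} .
\end{equation}
This means $\dot p_s=p_s(1-p_s)U_{(s)}+1-2p_s$. Differentiation gives
\[
\dot b_i=\sum_jw^0(i|j)b_j+\sum_s\big[(i_s-Dp_s)U_{(s)}-D\big]b_i .
\]
(This is the familiar fact from population genetics that additive selection and
independent mutation preserve the independence of loci.) Multiplying by $c_i/Q_a$,
we see that $\Gamma^a(y(t))$ solves (\ref{driven}) with some scalar in place of
$\mu$. Its components sum to one, so this scalar is $\mu$.

{\em Stability.} Given $\xi$, take $U_{b,l}(t)=U_{b,l}(\xi(t))$ and solve
(\ref{scalar}) with $y_b(0)=e^{\ii\vartheta^0_b}$. The $U_{b,l}$ are bounded, so
the $y_{b,l}$ stay in a compact part of $(-2,2)$. Hence the components of
$x=\Gamma^a(y)$ are bounded below. The ratios $R_i=\xi_i^a/x_i$ satisfy
\[
\dot R_i=\sum_jw_a(i|j)\frac{x_j}{x_i}(R_j-R_i)
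+\big(\mu(x)-\mu(\xi^a)\big)R_i+O(\rho),
\]
where both values of $\mu$ are formed with the same $U(t)$. Let
$\eta=\max_iR_i-\min_iR_i$. From $\sum_ix_iR_i=1$ we get $|\xi^a-x|\le\eta$, so
the second term has oscillation $O(\eta^2)$ in $i$. The first term is a Markov
generator whose rates are bounded above and below on an irreducible graph. Its
propagator over one time unit is a stochastic matrix with entries bounded below,
and thus contracts oscillations by a fixed factor. Variation of constants gives
\[
\eta(t)\le C\rho_0e^{-2ct}+C\int_0^te^{-2c(t-s)}\big(\rho+\eta(s)^2\big)ds ,
\]
where we may take $c<1$. For small $\rho,\rho_0$, Gronwall's inequality and
continuity give $\eta=O(e)$, with $e(t):=\rho+\rho_0e^{-ct}$.

This holds for every $a$, so $U_{a,l}=P_{a,l}/Q_a+O(e)$. By (\ref{scalar}),
\[
\dot y_a=\frac{h_a}{Q_a}(V_a+2y_a)-2y_a+O(e)=V_a+O(n_a^2+e),\qquad
n_a:=1-|y_a|^2 .
\]
Thus $\dot n_a=-2n_a+O(n_a^2+e)$ and $n_a(0)=0$, whence $n_a=O(e)$. The angles
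$\vartheta_a=\arg y_a$ now satisfy (\ref{track}). The last two assertions of the
lemma can be read off from the construction.
\end{proof}

\subsection{Phase locking}

We use $4k+1$ angles: a {\em clock} $\varphi$, and $\psi_j,\alpha_j,\sigma_j,
\beta_j$ for $j=1,\dots,k$. Put $\sigma_0=0$ and
\[
r_j=\cos\alpha_j,\quad\delta_j=\sin^2\alpha_j,\quad g_j=\sin(\psi_j-\varphi),
\quad\tilde g_j=\sin(\sigma_j-\sigma_{j-1}+\varphi-\psi_j).
\]
The equations are
\begin{equation}\label{synth}
\begin{aligned}
\dot\varphi&=1,\\
\dot\psi_j&=(1+2r_j\cos\psi_j+r_j^2)(1-\delta_j^3g_j),&\qquad
\dot\alpha_j&=-g_j\sin^{15}\alpha_j,\\
\dot\sigma_j&=2\sin\beta_j-\delta_j^3\tilde g_j,&
\dot\beta_j&=-\delta_j^7\tilde g_j .
\end{aligned}
\end{equation}
{\em The game of Theorem \ref{T2} is the one which Lemma \ref{embed} assigns to
(\ref{synth}).} A fixed finite list of polynomials occurs, so $S$ and the bound on
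the $z_a$ do not depend on $k$.

The angle $\psi_j$ makes one rapid turn in each period $2\pi/\delta_j$. The
feedback $g_j$ holds this period at $q_j$ periods of the clock, for any large
integer $q_j$. The feedback $\tilde g_j$ then holds the frequency of
$\sigma_j-\sigma_{j-1}$ at a multiple of $1/q_j$. All these integers are set by
the initial condition alone.

To make this precise, let $q_1,\dots,q_k\in[m,2m]$ be integers. Let $\omega_0=0$
and $\omega_j\in[0,1)$ with $q_j(\omega_j-\omega_{j-1})\in\mathbb Z$. We start at
\begin{equation}\label{start}
\varphi=\psi_j=\sigma_j=0,\qquad\alpha_j=\arcsin q_j^{-1/2},\qquad
\beta_j=\arcsin(\omega_j/2),
\end{equation}
and follow all angles continuously as real numbers.

\begin{lemma}\label{lock}
For $m\ge m_0(k)$, every $m^{-10}$-solution of (\ref{synth}) with initial value
(\ref{start}) satisfies, as long as it is defined,
\[
\sigma_j-\omega_j\varphi=O(m^{-1}),\qquad2\sin\beta_j-\omega_j=O(m^{-5}).
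\]
The constants depend only on $k$.
\end{lemma}

\begin{proof}
Using $\varphi$ as time, we may assume that $\varphi=t$ and that the other
equations hold up to $O(m^{-10})$.

{\em Averaging.} Let $q\in[m,2m]$, $\gamma=q^{-4}$ and $b_1,b_2\in[1/4,2]$. A
{\em window} is an interval $[t_0,t_0+2\pi q]$. Suppose that $\chi(0)=v(0)=0$, and
that as long as $|\chi|,|v|\le1$ we have, for a function $g$ with $|g|\le1$,
\begin{gather}
\dot\chi=\gamma\big(v-qg+O(m^{-1})\big),\qquad
\dot v=\gamma\big(-b_2qg+O(m^{-1})\big),\label{av1}\\
\frac1{2\pi q}\int_{t_0}^{t_0+2\pi q}qg\,dt=b_1\sin\chi(t_0)+O(m^{-1}).
\label{av2}
\end{gather}
We claim that $\chi,v=O(m^{-1})$ throughout. By (\ref{av1}) alone, both
derivatives are $O(m^{-3})$, so $\chi$ and $v$ vary by $O(m^{-2})$ in a window.
With $h=2\pi q\gamma$, the values $\Xi_l=(\chi,v)(2\pi ql)$ therefore obey
\[
\Xi_{l+1}=\Xi_l+h\big[J\Xi_l+O(|\Xi_l|^3+m^{-1})\big],\qquad
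J=\begin{pmatrix}-b_1&1\\-b_1b_2&0\end{pmatrix}.
\]
The matrices $J$ form a compact family with negative trace and positive
determinant. The norm of a quadratic Lyapunov function for $J$ is thus uniformly
equivalent to $|\cdot|$, and
\[
\|\Xi_{l+1}\|\le(1-ch)\|\Xi_l\|+Ch\big(\|\Xi_l\|^3+m^{-1}\big).
\]
For large $m$, induction gives $\|\Xi_l\|\le2C/(cm)$. In particular the bound
$|\chi|,|v|\le1$ is never reached, and the claim follows.

{\em Division of the clock frequency.} Fix $j$ and omit it. Define $\theta$
continuously by $\theta(0)=0$ and
\begin{equation}\label{moeb}
e^{\ii\psi}=\zeta_r(\theta):=\frac{e^{\ii\theta}-r}{1-re^{\ii\theta}}
=-r+(1-r^2)\sum_{n\ge1}r^{n-1}e^{\ii n\theta}.
\end{equation}
Equivalently, $\theta=\psi-2\arg(1+re^{\ii\psi})$, so that
$\partial\theta/\partial\psi=\delta/(1+2r\cos\psi+r^2)$. The first partial
derivatives of $\theta(\psi,r)$ and of $\zeta_r(\theta)$ are at most $2/(1-r)$ in
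modulus.

Put $\chi=q\theta-t$, $v=(q\delta-1)/\gamma$ and $r_*=\sqrt{1-1/q}$. While
$|v|\le1$ we have $q\delta=1+O(m^{-4})$, $r=r_*+O(m^{-5})$ and $1/(1-r)=O(m)$.
Equations (\ref{synth}) give
\[
\dot r=\delta^8g+O(m^{-10}),\qquad\dot\delta=-2r\dot r,\qquad
\dot\theta=\delta-\delta^4g+O(m^{-7}).
\]
This yields (\ref{av1}) with $b_2=2r_*$. Hence, within a window,
\begin{equation}\label{frozen}
e^{\ii\psi(t)}=\zeta_{r_*}\big((t+\chi(t_0))/q\big)+O(m^{-2}).
\end{equation}
Insert this into $g=\operatorname{Im}(e^{\ii\psi}e^{-\ii t})$. Only the term $n=q$
of (\ref{moeb}) survives the integration, and $1-r_*^2=1/q$. We obtain
(\ref{av2}) with $b_1=r_*^{q-1}$, which is admissible because
$r_*^{2q}\ge1/4$. Thus $\chi,v=O(m^{-1})$ throughout, and (\ref{frozen}) holds in
every window.

{\em Addition of frequencies.} We proceed by induction on $j$, with $q,\gamma,
\chi,r_*$ referring to the index $j$. Put $\tilde\chi_j=\sigma_j-\omega_jt$ and
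$\tilde v_j=(2\sin\beta_j-\omega_j)/\gamma$. Assume that
$\tilde\chi_{j-1}=O(m^{-1})$ and that its derivative is $O(m^{-3})$. This is true
for $\tilde\chi_0=0$.

The last line of (\ref{synth}) gives (\ref{av1}) for
$(\tilde\chi_j,\tilde v_j,\tilde g_j)$, with $b_2=(4-\omega_j^2)^{1/2}$. The number
$n=q(\omega_j-\omega_{j-1}+1)$ is an integer with $1\le n<2q$, and
\[
\tilde g_j=\operatorname{Im}\big(e^{\ii(nt/q+\tilde\chi_j-\tilde\chi_{j-1})}
e^{-\ii\psi_j}\big).
\]
Both $\tilde\chi_j$ and $\tilde\chi_{j-1}$ vary by $O(m^{-2})$ in a window. By
(\ref{moeb}) and (\ref{frozen}), the average of $q\tilde g_j$ is therefore
\[
r_*^{n-1}\sin\big(\tilde\chi_j-\tilde\chi_{j-1}-n\chi/q\big)(t_0)+O(m^{-1})
=r_*^{n-1}\sin\tilde\chi_j(t_0)+O(m^{-1}).
\]
This is (\ref{av2}). Thus $\tilde\chi_j,\tilde v_j=O(m^{-1})$, and (\ref{av1})
bounds the derivative of $\tilde\chi_j$. The induction is complete.
\end{proof}

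\subsection{Persistence in the finite population}

Let $m=\lfloor N^{1/41}\rfloor$ and $\epsilon_N=\exp(-N^{1/3})$. For large $N$ we
can choose distinct primes $q_1,\dots,q_k\in[m,2m]$. Put
\[
M=q_1\cdots q_k,\qquad L=\lceil M^{1/3}\rceil .
\]
By the Chinese remainder theorem, for each $\ell\in\{0,\dots,L-1\}$ there are
integers $n_j$ with $\sum_jn_j/q_j\equiv\ell/M\pmod1$. Let $\omega_j^\ell$ be the
fractional parts of the partial sums, so that $\omega_k^\ell=\ell/M$. Let
$\vartheta^\ell$ be the corresponding point (\ref{start}). Choose
$x_\ell\in\Omega_N$ within $1/N$ of $\Gamma(\vartheta^\ell)$, with the same
configuration of the clock subpopulation for all $\ell$.

Divide $[0,1)^k$ into $\lceil m^{1/12}\rceil^k$ equal cubes. One of them contains
$\omega^\ell$ for all $\ell$ in a set $\mathcal L$ with
\begin{equation}\label{size}
|\mathcal L|\ge2^{-k}m^{k/4}\ge cN^{k/164}.
\end{equation}
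Define $B=\{x_\ell:\ell\in\mathcal L\}$. Its diameter is $O(m^{-1/12})$, which is
below $N^{-1/500}$ for large $N$.

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Start at $x_\ell$, and apply Lemmas \ref{noise} and \ref{embed} with
$\rho=N^{-1/4}$, $\rho_0=1/N$ and $T=\exp(N^{1/3})$. On an event $\mathcal G$ of
probability at least $1-\epsilon_N$ we have
$X_t=\Gamma(\vartheta(t))+O(N^{-1/4})$ for $t\le T$. Here $\vartheta$ is a
$CN^{-1/4}$-solution of (\ref{synth}) starting at $\vartheta^\ell$. Since
$1/4>10/41$, Lemma \ref{lock} applies. On $\mathcal G$, for $t\le T$,
\begin{equation}\label{good}
z_{\sigma_k}(X_t)=e^{\ii\ell\varphi(t)/M}+O(m^{-1}),\qquad
2\operatorname{Im}z_{\beta_j}(X_t)=\omega_j^\ell+O(m^{-5}).
\end{equation}
Let $\Omega(x_\ell)$ consist of the $x$ with
$|2\operatorname{Im}z_{\beta_j}(x)-\omega_j^\ell|\le m^{-2}$ for all $j$. For
$\ell\ne\ell'$, the first coordinates in which $\omega^\ell$ and $\omega^{\ell'}$
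disagree differ by a nonzero multiple of $1/q_j$. These sets are therefore
disjoint. In particular the $x_\ell$ are distinct, and (\ref{size}) counts them.
\end{proof}

\section{The expected strategy distribution}\label{lower}

\subsection{Fluctuations of the clock}

Formula (\ref{good}) describes single realizations. The oscillation could still
disappear from the mean value, because $\varphi(t)$ is random and the times of
interest can be much larger than $N$. We now show that the spread of the clock
grows essentially like $\sqrt t$.

The configuration $Y_t$ of the clock subpopulation is a Markov chain on its own,
and its law does not depend on $\ell$. Define
\[
\Phi_T=\int_0^Ta_s\,ds,\qquad
a_s=\operatorname{Arg}\frac{z_\varphi(Y_{s+1})}{z_\varphi(Y_s)}\in(-\pi,\pi],
\]
with $a_s=0$ where this is undefined. On $\mathcal G$ we have
$z_\varphi(Y_t)=e^{\ii\varphi(t)}+o(1)$ and $\dot\varphi=1+o(1)$. The integral then
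telescopes, so that
\begin{equation}\label{tele}
\Phi_T=\varphi(T)+O(1)\qquad\mbox{on }\mathcal G,\quad T\le N^k .
\end{equation}

\begin{lemma}\label{clock}
Uniformly for $T\le N^k$ we have $\operatorname{Var}\Phi_T\le TN^{o(1)}$.
\end{lemma}

\begin{proof}
In this proof $\Gamma$ refers to the clock alone. Let $\mathcal T$ be the set of
clock configurations within $N^{-1/5}$ of the closed curve $\Gamma$. Put
$H_T(y)=\Ex_y\Phi_T$, and let $\Theta_T$ be the oscillation of $H_T$ on
$\mathcal T$. We first bound $\Theta_T$.

Start at $y\in\mathcal T$ and put $t_0=(\log N)^2$. We apply Lemmas \ref{noise}
and \ref{embed} twice, with $\rho_0=N^{-1/5}$.
\begin{itemize}
\item For $\rho=N^{-1/4}$ they show that $Y$ lies in $\mathcal T$ throughout
$[t_0,t_0+8]$, except with probability $\epsilon_N$.
\item For $\rho=\rho_1:=N^{-1/2}(\log N)^{1/4}$ the exceptional probability in
Lemma \ref{noise} still tends to zero. Since $7>2\pi$, with probability $1-o(1)$
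the chain comes within $C\rho_1$ of $\Gamma(0)$ during $[t_0,t_0+7]$.
\end{itemize}
Let $\tau$ be the first such time, or $t_0+7$ if there is none. Define $\tau'$
likewise for a chain $Y'$ started at $y'\in\mathcal T$. By the strong Markov
property and Lemma \ref{couple}(b), the laws of $Y_{\tau+1}$ and $Y'_{\tau'+1}$
have total variation distance at most $1-p$, where $p=\exp(-C\sqrt{\log N})$.
Moreover,
\[
\big|\Ex_yH_T(Y_{\tau+1})-H_T(y)\big|
=\Big|\Ex_y\Big[\int_{\tau+1}^{\tau+1+T}a_s\,ds-\int_0^Ta_s\,ds\Big]\Big|
\le2\pi(t_0+8).
\]
As $|H_T|\le\pi T$, it follows that
\[
\Theta_T\le(1-p)\Theta_T+4\pi(t_0+8)+4\pi T\epsilon_N .
\]
Hence $\Theta_T\le Ct_0/p=N^{o(1)}$, uniformly for $T\le N^k$.

Finally,
$\operatorname{Var}\Phi_T=2\int_0^T\operatorname{Cov}\big(a_s,\int_s^Ta_t\,dt\big)ds$.
The times $t\le s+1$ contribute $O(1)$ to the covariance. The history up to time
$s+1$ determines $a_s$, and given this history the rest of the inner integral has
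mean $H_{T-s-1}(Y_{s+1})$. On $\mathcal G$ we have $Y_{s+1}\in\mathcal T$. The
covariance is therefore at most $N^{o(1)}+O(T\epsilon_N)$.
\end{proof}

\subsection{The number of necessary mean values}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
The function $T\mapsto\Ex\Phi_T$ is continuous and vanishes at $0$. By
(\ref{tele}) it exceeds $2\pi M$ at $T=7M$, and $7M\le N^{k/40}$ for large $N$.
Hence there are times $t_n\le7M$, independent of $\ell$, with
\[
\Ex\Phi_{t_n}=2\pi nM/L\qquad(n=0,\dots,L-1).
\]
By Lemma \ref{clock}, the standard deviation of $\ell\Phi_{t_n}/M$ is at most
\[
(L/M)\sqrt M\,N^{o(1)}=M^{-1/6}N^{o(1)}\longrightarrow0 .
\]
The function $z_{\sigma_k}$ is linear, and bounded on $\Delta$. Taking mean values
in (\ref{good}) and using (\ref{tele}), we obtain
\begin{equation}\label{fourier}
z_{\sigma_k}\big(u_{t_n}(x_\ell)\big)=e^{2\pi\ii\ell n/L}+o(1),
\end{equation}
uniformly in $\ell$ and $n$.

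Let $C_0$ be an absolute bound for the sum of the moduli of the coefficients of
$z_{\sigma_k}$, and put $\varepsilon_0=1/(4C_0)$. Suppose that $f_1,\dots,f_K$ are
$\varepsilon_0$-sufficient on $B$ up to time $N^{k/40}$. Let
$\mathcal V\subset\mathbb C^{\mathcal L}$ be the complex span of
$1,f_1,\dots,f_K$, restricted to $B$. By Lemma \ref{dual} and (\ref{fourier}),
each vector $e_n=(e^{2\pi\ii\ell n/L})_{\ell\in\mathcal L}$ is within $1/2$ of
$\mathcal V$ in the maximum norm.

We finish with the usual trace argument for orthogonal systems. Let $\Pi$ be the
orthogonal projection onto $\mathcal V^\perp$. Since $\sum_ne_ne_n^*$ is $L$ times
the identity,
\[
L\,(|\mathcal L|-K-1)\le L\operatorname{tr}\Pi=\sum_{n=0}^{L-1}\|\Pi e_n\|_2^2
\le L\,|\mathcal L|/4 .
\]
Thus $K+1\ge\frac34|\mathcal L|$. By (\ref{size}), $K\ge N^{k/200}$ for large $N$.
\end{proof}

\section{Summary and Outlook}

Adding moments of a fixed order to the covariance equations cannot make them
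reliable for all times and all initial distributions. Even the model of two
equivalent strategies requires the order $\sqrt N$. Choosing other observables
does not help in the worst case: for the games of Section \ref{game} the
necessary number of mean values is at least a fixed power of the number of
configurations, however large the dimension. In every irreducible game, on the
other hand, about the square root of that number contains the required
information.

The results have the following limits.
\begin{itemize}
\item Theorem \ref{T1}(a) says that certain initial moments determine the later
mean values approximately. It does not supply convenient differential equations
for them.
\item For nonlinear closures the lower bounds concern ensembles of initial
configurations. For exactly known initial configurations we have proved them only
for linear descriptions.
\item The games of Theorem \ref{T2} are artificial. They have several
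subpopulations, a very large $S$, and spontaneous rates which are irreducible but
neither equal nor all positive. The constant $c$ in $N^{cd}$ is accordingly tiny.
\end{itemize}
It remains open whether the exponent $d/2$ can be approached, and whether an
exponent proportional to $d$ occurs in a single population with one common
spontaneous rate.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adler, R.: 1946, `A Study of Locking Phenomena in Oscillators',
{\em Proc. IRE} {\bf 34}, 351--357.
\item Andrade, G. P., Frongillo, R., and Piliouras, G.: 2021, `Learning in Matrix
Games can be Arbitrarily Complex', arXiv:2103.03405.
\item Bena\"im, M. and Weibull, J. W.: 2003, `Deterministic Approximation of
Stochastic Evolution in Games', {\em Econometrica} {\bf 71}, 873--903.
\item Braverman, M., Rojas, C., and Schneider, J.: 2015, `Tight Space-Noise
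Tradeoffs in Computing the Ergodic Measure', arXiv:1508.05372.
\item Brenig, L. and Goriely, A.: 1989, `Universal Canonical Forms for
Time-Continuous Dynamical Systems', {\em Phys. Rev. A} {\bf 40}, 4119--4122.
\item Darling, R. W. R. and Norris, J. R.: 2008, `Differential Equation
Approximations for Markov Chains', {\em Probability Surveys} {\bf 5}, 37--79.
\item Gardner, F. M.: 2005, {\em Phaselock Techniques}, 3rd ed., Wiley, Hoboken.
\item Gast, N., Bortolussi, L., and Tribastone, M.: 2019, `Size Expansions of Mean
Field Approximation: Transient and Steady-State Analysis', {\em Performance
Evaluation} {\bf 129}, 60--80.
\item Gast, N. and Van Houdt, B.: 2017, `A Refined Mean Field Approximation',
{\em Proc. ACM Meas. Anal. Comput. Syst.} {\bf 1}(2).
\item Helbing, D.: 1996, `A Stochastic Behavioral Model and a ``Microscopic''
Foundation of Evolutionary Game Theory', {\em Theory and Decision} {\bf 40},
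149--179; arXiv:cond-mat/9805340.
\item Kuehn, C.: 2016, `Moment Closure---A Brief Review', in: {\em Control of
Self-Organizing Nonlinear Systems}, Springer; arXiv:1505.02190.
\item Kurtz, T. G.: 1970, `Solutions of Ordinary Differential Equations as Limits
of Pure Jump Markov Processes', {\em J. Appl. Probab.} {\bf 7}, 49--58.
\item Lindvall, T. and Rogers, L. C. G.: 1986, `Coupling of Multidimensional
Diffusions by Reflection', {\em Ann. Probab.} {\bf 14}, 860--872.
\item Lorentz, G. G.: 1966, {\em Approximation of Functions}, Holt, Rinehart and
Winston, New York.
\item Newhouse, S. E.: 1974, `Diffeomorphisms with Infinitely Many Sinks',
{\em Topology} {\bf 13}, 9--18.
\item Pinkus, A.: 1985, {\em $n$-Widths in Approximation Theory}, Springer,
Berlin.
\item Schnoerr, D., Sanguinetti, G., and Grima, R.: 2014, `Validity Conditions for
Moment Closure Approximations in Stochastic Chemical Kinetics', {\em J. Chem.
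Phys.} {\bf 141}, 084103.
\item Taylor, P. and Jonker, L.: 1978, `Evolutionarily Stable Strategies and Game
Dynamics', {\em Math. Biosciences} {\bf 40}, 145--156.
\end{list}
\end{document}
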